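\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}}
\newcommand{\Lap}{\mathfrak{L}}
\newcommand{\pred}{\widehat{f}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Learning with Square Loss: Offset Rademacher Bounds\\ without Boundedness or Lower Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
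\maketitle

\begin{abstract}
We study regression with square loss when nothing is assumed about the size of the functions in the class or about the distribution of the covariates. We construct an estimator whose expected excess loss, relative to each member of the class, is at most the offset Rademacher complexity of the class centered at that member, with the responses as multipliers. This removes the boundedness assumption from the expectation bound of Liang, Rakhlin and Sridharan, and it implies that bound. We also prove an exponential deviation bound that needs neither their lower isometry condition nor their moment equivalence. When an empirical isometry holds, the responses can be replaced by the residuals. We show that without further assumptions they cannot. The proofs rest on a resampling inequality, which takes the place of contraction.
\end{abstract}

\section{Introduction}

The excess square loss of a predictor splits into a multiplier term and a quadratic term. The first measures the correlation of the class with noise. The second measures how far two functions that are close on the sample can drift apart elsewhere, and it is the reason that general theorems on regression restrict the tails of the class. In the theory of local Rademacher averages \cite{BBM} it is handled by contraction, which needs a uniform bound. In the small-ball method \cite{M15} it is handled by a lower estimate on empirical norms.

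Liang, Rakhlin and Sridharan \cite{LRS} bounded the excess loss of Audibert's Star estimator \cite{Aud} over a possibly non-convex class $\F$ by an offset Rademacher complexity. Their result comes in two forms. The expectation bound \cite[Theorem 3]{LRS} assumes that the class and the response are uniformly bounded. The deviation bound \cite[Theorem 4]{LRS} assumes a lower isometry with constant $71/72$ and an $L_4$--$L_2$ equivalence on an enlargement of $\F$, together with a fourth moment of the noise. Later work gave exponential tails \cite{KRV} and other losses \cite{Vij} in the bounded case. Heavy-tailed non-convex classes have been treated under norm equivalence \cite{M17}, uniform integrability \cite{M19}, or boundedness in $L_p$ \cite{M20}. The recent Gaussian-complexity bounds \cite{BM,M26} assume norm equivalence, a convexity condition and a distance oracle. If a bound on the regression function is known, one can instead truncate the class \cite{GKKW}. One then pays for the truncation level at every sample point, and for the complexity of the truncated class.

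For linear classes more is known. The leave-one-out estimator of Forster and Warmuth \cite{FW} has a guarantee in expectation that involves only the responses and the leverage scores, with no condition on the covariates. Its behavior under heavy tails and in deviation is studied in \cite{MVZ}, and related transductive methods for linear and sparse linear classes appear in \cite{QRZ}. These arguments rely on linear structure. We show that the phenomenon holds for every class. Up to an arbitrarily small tolerance, there is an estimator $\pred$, depending only on $\F$, such that for every distribution and every $f\in\F$,
\begin{equation}\label{eq:intro}
\E(\pred(X)-Y)^2-\E(f(X)-Y)^2\le \E\sup_{h\in\F-f}\frac1{n+1}\sum_{i=1}^{n+1}\Big\{4\epsilon_iY_ih(X_i)-\frac13h(X_i)^2\Big\}.
\end{equation}
For a linear space the right side equals $\frac{12}{n+1}\E\sum_i\Pi_{ii}Y_i^2$, where $\Pi$ is the hat matrix. This is the Forster--Warmuth bound up to a constant factor. For a bounded class, the inequality gives the expectation bound of \cite{LRS}, constants included.

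We first prove a resampling inequality and deduce \eqref{eq:intro} from it (Theorem~\ref{thm:main}). We then show that the residuals $Y_i-f(X_i)$ can serve as multipliers, the responses being charged only on the event that an empirical isometry fails (Theorem~\ref{thm:noise}). Next we give an exponential deviation bound, again with no condition on the class or the covariates (Theorem~\ref{thm:dev}). Applications to aggregation, sparse regression and convex regression follow. The generality has two costs. Our estimator is defined by a convex feasibility problem, and we know of no efficient algorithm for it. Also, the multiplier in \eqref{eq:intro} is the response, whereas \cite[Theorem 4]{LRS} has the residual, so that theorem can be sharper when its assumptions hold. We close with lower bounds showing that both the change of estimator and a change of multiplier are necessary.

\section{Setting and the Estimator}

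Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with unknown distribution $P$ on $\X\times\R$ and $\E Y^2<\infty$. An estimator sees the first $n$ pairs. Let $\F$ be a class of measurable real functions on $\X$. To avoid measurability questions we take $\F$ countable (see Remark~\ref{rem:sep}). A \emph{comparator} is any $f\in\F$ with $\E f(X)^2<\infty$. The other members of $\F$ need not be integrable. We write
\[
R(g)=\E(g(X)-Y)^2,\qquad \ex(g,f)=R(g)-R(f),\qquad \xi=Y-f(X).
\]
For a minimizer $f^*$ of $R$ over $\F$, the quantity $\ex(g,f^*)$ is the usual excess loss. The letter $C$ denotes absolute constants.

\begin{definition}
Fix a comparator $f$, a multiplier $W=W(X,Y)$ and $\gamma>0$. With independent Rademacher signs $\epsilon_i$, set
\[
O_k(W,\gamma)=\sup_{h\in\F-f}\sum_{i=1}^k\big\{4\epsilon_iW_ih(X_i)-\gamma h(X_i)^2\big\},\qquad \Rad_k(W,\gamma)=\E_\epsilon O_k(W,\gamma).
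\]
\end{definition}

These sums are not normalized, and we use the same notation for deterministic samples. We need three elementary facts.
\begin{enumerate}
\item[(a)] $0\le O_k(W,\gamma)\le(4/\gamma)\sum_iW_i^2$.
\item[(b)] $\Rad_k(W,\gamma)$ is nondecreasing in each $|W_i|$, being an even convex function of $W_i$.
\item[(c)] $\E O_k(W,\gamma)/k$ is nonincreasing in $k$, since a mean of $k+1$ terms is the average of its leave-one-out means.
\end{enumerate}

To describe the estimator, define for $c\in[0,1)$ the excess loss with a curvature term,
\[
\ell_c(u,y,v)=(u-y)^2-(v-y)^2+c(u-v)^2 .
\]
It is convex in $u$. For $c>0$ the curvature term absorbs a change of label:
\begin{equation}\label{eq:round}
\ell_0(u,y,v)=\ell_0(u,y^\circ,v)-2(y-y^\circ)(u-v)\le \ell_c(u,y^\circ,v)+(y-y^\circ)^2/c .
\end{equation}
We may therefore round the responses to a countable set $\Y\subset\R$.

\begin{definition}
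A \emph{rule} of size $N$ is a measurable map $A:(\X\times\Y)^{N-1}\times\X\to\R$ that is symmetric in its $N-1$ training points. A \emph{budget} is a measurable map $B:\X^N\times\Y^N\times\F\to[0,\infty)$ that is invariant under permutations of the $N$ pairs $z_i=(x_i,y_i)$. The rule \emph{meets} the budget if
\begin{equation}\label{eq:budget}
\sum_{i=1}^N\ell_c\big(A(z_{-i};x_i),\,y_i,\,f(x_i)\big)\le B(x,y,f)\qquad\text{for all }x\in\X^N,\ y\in\Y^N,\ f\in\F,
\end{equation}
where $z_{-i}$ is the sample without its $i$th point.
\end{definition}

Our basic estimator is a rule of size $n+1$ that meets the budget $\Rad_{n+1}(y,\gamma)$, trained on the rounded sample. For each $x$, condition \eqref{eq:budget} is a system of convex quadratic inequalities that does not involve $P$. The construction is modeled on the one-inclusion graph predictor \cite{HLW}. Our task is to show that the system has a solution.

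\section{A Resampling Inequality}

Fix $x\in\X^N$ and identify a function with its vector of values at $x_1,\dots,x_N$. We use the unnormalized Euclidean norm and inner product, write $\|h\|_J^2=\sum_{i\in J}h_i^2$, and let $\epsilon y$ denote the coordinatewise product.

By duality it will be enough to satisfy \eqref{eq:budget} on average. So let $(y,f)$ be a random element of $\Y^N\times\F$ with finite support. Its coordinates may be arbitrarily dependent. Let $\epsilon$ be an independent vector of Rademacher signs, and put
\[
I=\{i:\epsilon_i=1\},\qquad J=\{i:\epsilon_i=-1\},\qquad \G=\sigma(\epsilon,y_I),\qquad \mu=\E[y\mid\G].
\]
Given $\G$, draw a conditionally independent copy $(y',f')$ of $(y,f)$, and set $h=f'-f$. The two pairs are exchangeable given $\epsilon$. In particular, each of them separately is independent of $\epsilon$.

\begin{lemma}[Resampling Inequality]\label{lem:resample}
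Let $D=2\E\|f-\mu\|_J^2$. There are functions $u_i$ of $y_{-i}$ such that
\begin{equation}\label{eq:res1}
\E\sum_{i=1}^N\ell_c(u_i,y_i,f_i)\le4\E\ip{\epsilon y,h}-(1-c)D .
\end{equation}
Moreover,
\begin{equation}\label{eq:res2}
D\ge\tfrac12\E\|h\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
When $\epsilon_i=-1$, the value $\mu_i$ depends only on the other signs and on $y_{-i}$. Let $u_i$ be its average over the other signs. By Jensen's inequality and the independence of $\epsilon$ from $(y,f)$,
\[
\E\sum_i\ell_c(u_i,y_i,f_i)\le2\E\sum_{i\in J}\ell_c(\mu_i,y_i,f_i)
=4\E\sum_{i\in J}(y_i-\mu_i)(f_i-\mu_i)-(1-c)D .
\]
For every $i$, conditional independence gives
\[
\E[(y_i-\mu_i)(f_i-\mu_i)\mid\G]=\operatorname{Cov}(y_i,f_i\mid\G)=-\E[y_ih_i\mid\G].
\]
For $i\in I$ this covariance vanishes, because $y_i$ is then known given $\G$. Hence
\[
\E\sum_{i\in J}(y_i-\mu_i)(f_i-\mu_i)=\E\sum_{i\in I}y_ih_i-\E\sum_{i\in J}y_ih_i=\E\ip{\epsilon y,h},
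\]
which proves \eqref{eq:res1}.

Next, $\E[h_i^2\mid\G]=2\operatorname{Var}(f_i\mid\G)\le2\E[(f_i-\mu_i)^2\mid\G]$, so that $\E\|h\|_J^2\le D$. Fix $i$ and all signs other than $\epsilon_i$, and let $I_0=\{j\ne i:\epsilon_j=1\}$. Conditioning on one more label reduces the expected variance:
\[
\E\operatorname{Var}(f_i\mid y_{I_0},y_i)\le\E\operatorname{Var}(f_i\mid y_{I_0}).
\]
Thus $\E h_i^2\ind\{i\in I\}\le\E h_i^2\ind\{i\in J\}$. Summing over $i$ gives $\E\|h\|^2\le2\E\|h\|_J^2\le2D$.
\end{proof}

The last step is the one that replaces an isometry assumption. It compares the norms of $h$ on the two halves of the sample, and it holds for every class because $h$ is the difference of two posterior draws. Minimax duality led to the sequential offset complexity of \cite{RS}. The exchangeability of the truth with a posterior draw is familiar from the analysis of Thompson sampling \cite{RVR}, and conditional variances under a prior appear in \cite{Hau}.

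\begin{lemma}\label{lem:exist}
Let $B$ be a budget. Suppose that for every $x$ and every finitely supported distribution of $(y,f)$ there are functions $u_i$ of $y_{-i}$ with $\E\sum_i\ell_c(u_i,y_i,f_i)\le\E B(x,y,f)$. Then some rule meets $B$.
\end{lemma}

The proof, by the minimax theorem and compactness, is in the appendix. The two lemmas give a deterministic inequality.

\begin{corollary}\label{cor:loo}
For every $N$ and $c\in[0,1)$, some rule meets the budget $\Rad_N(y,(1-c)/2)$.
\end{corollary}

\begin{proof}
Let $\gamma=(1-c)/2$. By Lemma~\ref{lem:resample}, the average loss is at most $\E\{4\ip{\epsilon y,h}-\gamma\|h\|^2\}$. Since $h\in\F-f$ and $\epsilon$ is independent of $(y,f)$, this is at most $\E\Rad_N(y,\gamma)$. Apply Lemma~\ref{lem:exist}.
\end{proof}

\section{Bounds in Expectation and in Deviation}

We now return to random samples. Exchangeability turns Corollary~\ref{cor:loo} into our main result.

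\begin{theorem}\label{thm:main}
For every class $\F$, every $\gamma\in(0,1/2)$ and every $\zeta>0$ there is an estimator $\pred$ such that, for every $P$ and every comparator $f$,
\[
\E\,\ex(\pred,f)\le\frac{\E O_{n+1}(Y,\gamma)}{n+1}+\zeta .
\]
If $Y$ takes values in a known countable set, one may take $\gamma=1/2$ and $\zeta=0$.
\end{theorem}

\begin{proof}
Let $c=1-2\gamma$, and let $Y^\circ$ be $Y$ rounded toward zero on the grid $\sqrt{c\zeta}\,\mathbb Z$. Take the rule of Corollary~\ref{cor:loo} with $N=n+1$, and let $\pred$ be its prediction from $(X_i,Y_i^\circ)_{i\le n}$. On an i.i.d.\ sample, the $N$ summands in \eqref{eq:budget} have the same distribution and integrable negative parts. Therefore
\[
\E\,\ell_c(\pred(X),Y^\circ,f(X))\le\E\Rad_N(Y^\circ,\gamma)/N\le\E\Rad_N(Y,\gamma)/N,
\]
where the second step is (b). Now use \eqref{eq:round}. For countable labels, take $c=0$ and do not round.
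\end{proof}

For any square-integrable $f_0$ fixed in advance, we may apply the theorem to $\F-f_0$ and $Y-f_0(X)$ and then add $f_0$ back. The multiplier becomes $Y-f_0(X)$, and the indexing class does not change. In particular, $f_0$ may be a pilot estimate fitted on separate data.

Let us compare with \cite[Theorem 3]{LRS}. Suppose that $\F$ is uniformly bounded and that $|Y-g(X)|\le M$ for all $g\in\F$. After multiplying out its prefactor, the bound given there for general classes reads
\[
\frac1n\E\sup_{h\in\mathcal H}\sum_{i=1}^n\{a\epsilon_ih(X_i)-a'h(X_i)^2\},\qquad a\ge4M,\quad a'\le\frac5{144},\quad \mathcal H=\F-f^*+\operatorname{star}(\F-\F).
\]
Take $f_0\in\F$ and $\gamma=1/3$. By (b) and (c), the complexity in Theorem~\ref{thm:main} is no larger. The improvement is that the sup-norm bounds are replaced by the observed responses and $\mathcal H$ is replaced by $\F-f^*$.

In low-noise problems one would like the multiplier to be $\xi$. The next theorem achieves this outside the event
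\[
\Bad=\Big\{\exists h\in\F-f:\ \sum_{i\le n+1:\,\epsilon_i=-1}h(X_i)^2>\frac54\sum_{i\le n+1:\,\epsilon_i=1}h(X_i)^2\Big\},
\]
on which two random halves of the sample disagree about the norm of some increment.

\begin{theorem}\label{thm:noise}
For every class $\F$ and every $\zeta>0$ there is an estimator $\pred$ such that, for every $P$ and every comparator $f$,
\[
\E\,\ex(\pred,f)\le\frac{\E O_{n+1}(\xi,1/5)}{n+1}+\frac{\E[O_{n+1}(Y,1/5)\ind_{\Bad}]}{n+1}+\zeta .
\]
\end{theorem}

By (a), the second term is at most $20(\E Y^4)^{1/2}\Prob(\Bad)^{1/2}$. It is exponentially small, for instance, for any set of linear functionals of a subgaussian vector in $\R^d$, once $n$ is a large enough multiple of $d$. Asking that $\Bad$ be rare is a two-sided requirement, unlike lower isometry. The theorem does not assume it, however, and the estimator need not know whether it holds.

A bound in expectation does not by itself control deviations, since the excess loss of an improper estimator can be negative. Indeed, the Forster--Warmuth estimator can have constant excess loss with constant probability \cite{MVZ}. As in \cite[Theorem 4]{LRS}, we control the upper tail of the excess loss through that of the offset complexity. For $b>0$, let $Y^b$ be $Y$ clipped to $[-b,b]$, and define
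\[
\Lap_n(b)=\max_{k\le n}\frac1\lambda\log\E\exp\big(\lambda\,\Rad_k(Y^b,1/16)\big),\qquad\lambda=2^{-10}b^{-2}.
\]
Any almost sure bound on $\Rad_k(Y^b,1/16)$ that is valid for all $k\le n$ is also a bound on $\Lap_n(b)$.

\begin{theorem}\label{thm:dev}
For every class $\F$ and every $b>0$ there is an estimator $\pred$ such that, for every $P$, every comparator $f$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\ex(\pred,f)\le\frac{4\Lap_n(b)}n+\frac{Cb^2\log(3/\delta)}n+8\,\E(|Y|-b)_+^2 .
\]
\end{theorem}

There is no minimal sample size, and the estimator does not depend on $\delta$. The complexity is that of the original, untruncated class, and its multipliers are the individual clipped responses rather than the level $b$. The proof is in the appendix. It uses the forward and backward martingale argument of \cite{ACSZ}, with the curvature term canceling the variance in the spirit of \cite{HZC}.

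\section{Examples}

Theorems~\ref{thm:main} and \ref{thm:dev} reduce regression with an arbitrary random design to a calculation on a fixed design. Throughout this section we use Theorem~\ref{thm:main} with $\gamma=1/3$. For a finite dictionary, the bound involves the responses only where the members of the dictionary disagree.

\begin{corollary}
Let $|\F|=M$, and let $v=\max_{h\in\F-f}\sum_iY_i^2h(X_i)^2/\sum_ih(X_i)^2$, with sums over $i\le n+1$ and $0/0=0$. Then
\[
\E\,\ex(\pred,f)\le\frac{24\,\E v\,\log M}{n+1}+\zeta .
\]
\end{corollary}

\begin{proof}
We argue as in \cite[Lemma 5]{LRS}. If $v=0$, then $O_{n+1}(Y,1/3)=0$. Otherwise put $t=1/(24v)$. For each $h$, the moment generating function in $\epsilon$ of the offset sum at $t$ is at most $\exp\{(8t^2v-t/3)\sum_ih(X_i)^2\}=1$. Hence $\Rad_{n+1}(Y,1/3)\le t^{-1}\log M$.
\end{proof}

For a bound that depends only on the law of $|Y|$, let $q$ be the nonincreasing rearrangement of $|Y|$ on $(0,1)$ and define the \emph{tail energy}
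\[
\tau(p)=\int_0^{\min(p,1)}q(t)^2\,dt .
\]
This function is concave, and $\E Y^2\ind_E\le\tau(\Prob(E))$ for every event $E$. By H\"older's inequality, $\tau(p)\le\|Y\|_{L_r}^2p^{1-2/r}$ for $r\ge2$. We exclude the trivial case $Y=0$.

\begin{corollary}\label{cor:union}
Let $\F$ be contained in a union of $M$ linear spaces of dimension at most $s$, where $s\ge1$, and put $\Delta=\lceil s+\log M\rceil$. The estimator of Theorem~\ref{thm:main} satisfies
\[
\E\,\ex(\pred,f)\le60\,\tau(\Delta/n)+\zeta .
\]
With $p=(\Delta+\log(3/\delta))/n$ and $b^2=\tau(p)/p$, the estimator of Theorem~\ref{thm:dev} satisfies $\ex(\pred,f)\le C\tau(p)$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
On any sample, $\F-f$ lies in $M$ subspaces of dimension at most $s+1$. Let $\Pi_j$ be the orthogonal projections onto them. If $|w_i|\le b$ for all $i$, linearizing the square with a Gaussian vector gives $\E_\epsilon\exp(\|\Pi_j(\epsilon w)\|^2/(4b^2))\le2^{(s+1)/2}$. Hence
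\begin{equation}\label{eq:union}
\Rad_k(w,\gamma)\le\frac4\gamma\E_\epsilon\max_j\|\Pi_j(\epsilon w)\|^2\le\frac{16b^2\Delta}\gamma .
\end{equation}
Thus $\Lap_n(b)\le256b^2\Delta$. For the stated $b$ we have $\Prob(|Y|>b)\le p$, so $\E(|Y|-b)_+^2\le\tau(p)$, and the deviation bound follows.

For the expectation bound, let $S$ be the sum of the $\Delta$ largest values among $Y_1^2,\dots,Y_{n+1}^2$, or of all of them if $\Delta>n$. Apply (a) to those coordinates, and \eqref{eq:union} with $b^2=S/\Delta$ to the rest. This gives $\Rad_{n+1}(Y,1/3)\le60S$. With ties broken at random, each index is selected with probability at most $\Delta/n$, so $\E S\le(n+1)\tau(\Delta/n)$.
\end{proof}

For $s$-sparse linear regression in $\R^d$ we have $\Delta\le Cs\log(ed/s)$. No bound on the coefficients and no restricted eigenvalue condition is needed.

The corollary also lets us combine our guarantee with that of \cite{LRS}. Compute the Star estimator $g_1$ and our estimator $g_2$ on half of the data. On the other half, apply the corollary to the covariate $(g_1(X),g_2(X))$ and the two coordinate functions. With probability at least $1-\delta$, the output has risk at most $\min\{R(g_1),R(g_2)\}+C\tau(\log(3/\delta)/n)$. Up to this additive term and the halving of the sample, it therefore obeys Theorem~\ref{thm:dev} always, and \cite[Theorem 4]{LRS} whenever the assumptions of that theorem hold.

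Our last example uses the centering at the comparator. For convex functions, $\F-\F$ interpolates any values at distinct points, so the offset complexity of $\mathcal H$ does not tend to zero.

\begin{corollary}
Let $\F$ consist of all convex functions on $\R$. Suppose that $|Y|\le b$ and that $X$ has any atomless distribution. If the comparator $f$ is piecewise affine with $m\le n$ pieces, the estimator of Theorem~\ref{thm:main} satisfies
\[
\E\,\ex(\pred,f)\le\frac{Cb^2m\log(en/m)}n+\zeta .
\]
The estimator of Theorem~\ref{thm:dev} satisfies $\ex(\pred,f)\le Cb^2\{m\log(en/m)+\log(3/\delta)\}/n$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
On each piece of $f$, every $h\in\F-f$ is convex. So on a sample of size $k\le n+1$, the class $\F-f$ lies in a product $\mathcal K$ of at most $m$ cones of convex sequences. Let $G$ be a standard Gaussian vector. Bellec \cite{Bel} proved that for any $j$ distinct design points, the projection of $G$ onto the cone of convex sequences has expected squared norm at most $C\log(ej)$. By concavity, $\E\|\Pi_{\mathcal K}G\|^2\le Cm\log(en/m)$. The map $w\mapsto\|\Pi_{\mathcal K}w\|^2$ is convex, so (b) and Jensen's inequality give
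\[
\Rad_k(Y,\gamma)\le\frac{4b^2}\gamma\E\|\Pi_{\mathcal K}\epsilon\|^2\le\frac{2\pi b^2}\gamma\E\|\Pi_{\mathcal K}G\|^2 .
\]
Both claims follow.
\end{proof}

\section{Lower Bounds}

We first show that the residual cannot be the multiplier in an assumption-free bound.

\begin{proposition}\label{prop:mult}
For every $n$ and every $L\ge\max\{9,\sqrt{2n}\}$ there are a class of two functions and distributions $P_1,P_2$ with the following properties, where $\xi=Y-f^*(X)$.
\begin{enumerate}
\item[(i)] Under $P_1$, $\xi=0$. Every $h\in\mathcal H$ satisfies $\E h^4\le2(\E h^2)^2$, and its empirical second moment on every sample is at least $\frac{71}{72}\E h^2$.
\item[(ii)] Under $P_2$, $Y=0$ and $|\xi|\le1$.
\item[(iii)] Any estimator with zero expected excess loss under $P_1$ has expected excess loss at least $L^2/(4n)-1$ under $P_2$.
\end{enumerate}
\end{proposition}

The normalized offset complexity with multiplier $\xi$ is zero under $P_1$ and at most $4/\gamma$ under $P_2$. Since $L$ is arbitrary, no estimator satisfies a universal bound by a constant multiple of this complexity. The Star estimator has zero excess loss under $P_1$, so it does not satisfy Theorem~\ref{thm:main}. More generally, for large $n$ no estimator satisfies both Theorem~\ref{thm:main} and the exact conclusion of \cite[Theorem 4]{LRS}, and some additive term is needed to combine them.

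Finally, the rates of Corollary~\ref{cor:union} are minimax optimal for every law of $|Y|$.

\begin{proposition}\label{prop:tail}
Fix a square-integrable law for $|Y|$ and let $n\ge2$.
\begin{enumerate}
\item[(i)] For $1\le d\le n$ there is a class of at most $2^d$ functions, spanning a space of dimension at most $d$, such that every estimator has expected excess loss at least $\tau(d/n)/4$ under some $P$ with this law of $|Y|$.
\item[(ii)] If $p=\log(1/(4\delta))/(2n)\in(0,1/2]$, there is a class of two functions such that every estimator has excess loss at least $\tau(p)$, with probability at least $2\delta$, under some such $P$.
\end{enumerate}
\end{proposition}

Since $\tau$ is concave, the two parts match the dependence on $s$, $M$ and $\delta$ up to absolute constants.

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:exist}}]
Fix $x$. Introduce a real variable $u_e$ for each of the countably many pairs $e=(i,y_{-i})$, and consider the countably many constraints
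\[
G_{y,f}(x,u):=\sum_i\ell_c\big(u_{(i,y_{-i})},y_i,f_i\big)-B(x,y,f)\le0 .
\]
Each $G_{y,f}$ is continuous, convex and coercive in the $N$ variables that it involves.

Take finitely many constraints. By the minimax theorem, $\inf_u\max G_{y,f}$ equals the maximum of $\inf_u\E G_{y,f}$ over distributions on these constraints. This is nonpositive by assumption. The first infimum is attained, by coercivity. Thus every finite subsystem has a solution.

For each $e=(i,y_{-i})$, choose one constraint $(y^e,f^e)$ that involves $u_e$, independently of $x$. This constraint forces
\[
|u_e|\le r_e(x):=|y_i^e|+\big(B(x,y^e,f^e)+\|f^e-y^e\|^2\big)^{1/2}.
\]
Given a finite subsystem, add the chosen constraints of the variables that occur in it, solve the enlarged system, and reset all other variables to zero. This solves the original subsystem inside the compact set $\prod_e[-r_e(x),r_e(x)]$. By the finite intersection property, the full system has a solution in that set.

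To choose the solution measurably, write $u_e=r_e(x)t_e$ with $t$ in the compact metrizable space $\prod_e[-1,1]$, and enumerate the constraints as $G_1,G_2,\dots$. The function $\sum_j2^{-j}\min\{1,(G_j)_+\}$ is measurable in $x$ and continuous in $t$, and its minimum over $t$ is zero. By the measurable maximum theorem \cite[Theorem 18.19]{AB}, such a function has a minimizer that is measurable in $x$.

It remains to symmetrize. For each permutation of the $N$ points, apply the solution to the permuted sample and permute the predictions back. Each resulting vector of predictions satisfies the constraints, because $B$ is invariant. By convexity, so does their average. The $i$th coordinate of the average does not involve $y_i$, and it is the same symmetric function $A(z_{-i};x_i)$ for every $i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:noise}}]
Let $N=n+1$ and $c=1/9$. We claim that some rule meets the budget
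\[
B(x,y,f)=\E_\epsilon\Phi(y,f,\epsilon),\qquad\Phi(y,f,\epsilon)=O_N(y-f,2/9)+O_N(y,2/9)\ind_{\Bad},
\]
where the suprema and the event are centered at $f$. By Lemma~\ref{lem:resample} and the exchangeability of the two pairs, the average loss is at most $\E\Psi$, where
\[
\Psi=2\ip{\epsilon y,h}+2\ip{\epsilon y',-h}-\tfrac49\|h\|^2 .
\]
Note that $h\in\F-f$ and $-h\in\F-f'$. We show that
\begin{equation}\label{eq:pair}
\Psi\le\tfrac12\Phi(y,f,\epsilon)+\tfrac12\Phi(y',f',\epsilon).
\end{equation}

If $\|h\|_J^2>\frac54\|h\|_I^2$, then $\Bad$ occurs for both centers, and \eqref{eq:pair} follows from the second terms of $\Phi$. Otherwise $\|h\|_J^2-\|h\|_I^2\le\|h\|^2/9$. Put $\xi=y-f$ and $\xi'=y'-f'$, so that $y-y'=\xi-\xi'-h$. Then
\begin{align*}
\Psi&=2\ip{\epsilon\xi,h}+2\ip{\epsilon\xi',-h}+2\big(\|h\|_J^2-\|h\|_I^2\big)-\tfrac49\|h\|^2\\
&\le2\ip{\epsilon\xi,h}+2\ip{\epsilon\xi',-h}-\tfrac29\|h\|^2,
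\end{align*}
and \eqref{eq:pair} follows from the first terms of $\Phi$. Both $\Phi(y,f,\epsilon)$ and $\Phi(y',f',\epsilon)$ have mean $\E B(x,y,f)$. Lemma~\ref{lem:exist} now proves the claim.

Train this rule on responses rounded to a grid of mesh $s$, and take expectations as in the proof of Theorem~\ref{thm:main}. If $|W_i^\circ-W_i|\le s$ for all $i$, the inequality $4s|h|\le h^2/45+180s^2$ gives
\[
O_N(W^\circ,2/9)\le O_N(W,1/5)+180Ns^2 .
\]
Together with \eqref{eq:round}, this shows that rounding costs at most $369s^2$. Choose $s^2=\zeta/369$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dev}}]
By scaling we may assume $b=1$, so that $\lambda=2^{-10}$. Let $Y^\circ$ be the clipped response rounded toward zero on the grid $\Y=n^{-1}\mathbb Z\cap[-1,1]$. Put $K=130$, and let $\bar f$ denote $f$ clipped to $[-K,K]$.

\medskip\noindent\emph{Step 1: a rule with bounded losses.}
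We claim that for each $m$ there is a rule $A_m$ of size $m$, with values in $[-K,K]$, such that for all $x,y,f$,
\begin{equation}\label{eq:floor}
\sum_{i=1}^m\ell_{1/2}\big(A_m(z_{-i};x_i),y_i,\bar f_i\big)\le
\Omega_m:=\E_\epsilon\sup_{h\in\F-f}\sum_{i=1}^m\max\Big\{4\epsilon_iy_ih_i-\frac{h_i^2}8,\,-\frac2\lambda\Big\}.
\end{equation}
Lemmas~\ref{lem:resample} and \ref{lem:exist} hold, with the same proofs, when each $f\in\F$ is represented by the vector $\bar f$. With $\bar h=\bar f'-\bar f$ and $D=2\E\|\bar f-\mu\|_J^2$, the average loss is therefore at most $4\E\ip{\epsilon y,\bar h}-D/2$, and $D\ge\frac12\E\|\bar h\|^2$.

Let $T=\{i:|f_i|>K\text{ or }|f_i'|>K\}$. We have $|\mu_i|\le1$, the signs are independent of $f$, and $f'$ has the same law as $f$. Hence
\[
D\ge(K-1)^2\,\E\big|\{i:|f_i|>K\}\big|\ge\tfrac12(K-1)^2\,\E|T| .
\]
Averaging the two lower bounds on $D$, we bound the average loss by
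\[
\E\sum_i\Big\{4\epsilon_iy_i\bar h_i-\frac{\bar h_i^2}8-\frac{(K-1)^2}8\ind\{i\in T\}\Big\}.
\]
For $i\notin T$ we have $\bar h_i=f_i'-f_i$. For $i\in T$ the summand is at most $32-129^2/8\le-2/\lambda$. So the display is at most $\E\Omega_m$, and Lemma~\ref{lem:exist} provides the rule. Clipping its predictions to $[-K,K]$ does not increase any loss, which proves the claim.

\medskip\noindent\emph{Step 2: removing the floor in \eqref{eq:floor}.}
Let $\theta$ be a uniformly random subset of $\{1,\dots,m\}$, and write $O_\theta$ and $\Rad_\theta$ for the complexities of that subsample. For real $a_1,\dots,a_m$,
\[
\E_\theta\exp\Big(\lambda\sum_{i\in\theta}a_i\Big)=\prod_i\frac{1+e^{\lambda a_i}}2\ge\prod_i\max\{e^{\lambda a_i/2},e^{-1}\}
=\exp\Big(\frac\lambda2\sum_i\max\{a_i,-2/\lambda\}\Big).
\]
Take $a_i=4\epsilon_iy_ih_i-h_i^2/8$, pass to the supremum over $h$, and apply Jensen's inequality. This gives
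\[
e^{\lambda\Omega_m/2}\le\E_\theta\E_\epsilon e^{\lambda O_\theta(y,1/8)} .
\]

We now use Maurey's convex infimum-convolution inequality \cite[Theorem 3]{Mau}. For a convex function $\varphi$ and $Q\varphi(e)=\inf_t\{\varphi(t)+\|e-t\|^2/16\}$, it states that $\E e^{Q\varphi(\epsilon)}\,\E e^{-\varphi(\epsilon)}\le1$. Consequently $\E e^{Q\varphi(\epsilon)}\le e^{\E\varphi(\epsilon)}$. Take
\[
\varphi(t)=\lambda\sup_{h\in\F-f}\sum_{i\in\theta}\{4t_iy_ih_i-h_i^2/16\}.
\]
We have $\inf_t\{\ip{t,a}+\|e-t\|^2/16\}=\ip{e,a}-4\|a\|^2$. Since $|y_i|\le1$ and $64\lambda=1/16$, it follows that $Q\varphi(\epsilon)\ge\lambda O_\theta(y,1/8)$. Hence $e^{\lambda\Omega_m/2}\le\E_\theta e^{\lambda\Rad_\theta(y,1/16)}$.

From now on, evaluate $\Omega_m$ on $(X_i,Y_i^\circ)_{i\le m}$. Given $\theta$, the subsample is i.i.d., so (b) yields
\begin{equation}\label{eq:mgf}
\E e^{\lambda\Omega_m/2}\le e^{\lambda\Lap_n(1)}\qquad(m\le n).
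\end{equation}

\medskip\noindent\emph{Step 3: two martingales.}
Let $m$ range over the $n_1=\lceil n/2\rceil$ integers in $(n/2,n]$. Let $g_m$ be the rule $A_m$ trained on the first $m-1$ rounded observations, and define
\[
\pred=\frac1{n_1}\sum_mg_m,\qquad L_m=\ell_{3/8}\big(g_m(X_m),Y_m^\circ,\bar f(X_m)\big),\qquad r_m=\E_{X,Y}\,\ell_{1/4}\big(g_m(X),Y^\circ,\bar f(X)\big).
\]
For $|u|,|v|\le K$ and $|y|\le1$, the factorization $\ell_c=(u-v)\{(1+c)u+(1-c)v-2y\}$ gives $|\ell_c|\le(2K+2)|u-v|$. Put $\beta=1/(8(2K+2)^2)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
\begin{equation}\label{eq:exp}
e^{\beta\ell_{3/8}}\le1+\beta\ell_{1/2},\qquad e^{-\beta\ell_{3/8}}\le1-\beta\ell_{1/4}.
\end{equation}
By the second inequality, the mean of $e^{-\beta L_m}$ given the first $m-1$ observations is at most $e^{-\beta r_m}$. Therefore
\begin{equation}\label{eq:fwd}
\E\exp\Big(\beta\sum_m(r_m-L_m)\Big)\le1 .
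\end{equation}

Let $\mathcal S_m$ be the $\sigma$-field of events that are invariant under permutations of the first $m$ observations. These $\sigma$-fields decrease in $m$. The variable $\Omega_m$ is $\mathcal S_m$-measurable, and $L_m$ is $\mathcal S_{m-1}$-measurable because the rule is symmetric. Conditioning on $\mathcal S_m$ averages over the choice of the left-out point. Thus \eqref{eq:exp} and \eqref{eq:floor} give
\[
\E[e^{\beta L_m}\mid\mathcal S_m]\le1+\beta\Omega_m/m\le e^{\beta\Omega_m/m}.
\]
Conditioning successively, starting from the smallest $m$, we get
\begin{equation}\label{eq:bwd}
\E\exp\Big(\beta\sum_m(L_m-\Omega_m/m)\Big)\le1 .
\end{equation}

Since $\Omega_m\ge0$ and $m\ge n_1$, the sum $\sum_m\Omega_m/m$ is at most the average of the $\Omega_m$. By convexity, this average also satisfies \eqref{eq:mgf}. Apply Markov's inequality at level $\delta/3$ to it, to \eqref{eq:fwd}, and to \eqref{eq:bwd}. With probability at least $1-\delta$,
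\[
\sum_mr_m\le2\Lap_n(1)+\Big(\frac2\lambda+\frac2\beta\Big)\log\frac3\delta .
\]
On this event, convexity of $\ell_{1/4}$ gives
\begin{equation}\label{eq:clipped}
\E_{X,Y}\,\ell_{1/4}\big(\pred(X),Y^\circ,\bar f(X)\big)\le\frac{4\Lap_n(1)+C\log(3/\delta)}n .
\end{equation}

\medskip\noindent\emph{Step 4: undoing the clipping.}
Because $|Y^\circ|\le K$, we have $(f-Y^\circ)^2\ge(\bar f-Y^\circ)^2+(f-\bar f)^2$. Also $(\pred-f)^2/8\le(\pred-\bar f)^2/4+(f-\bar f)^2/4$. Combining these with \eqref{eq:round} for $c=1/8$ gives, pointwise,
\[
\ell_0(\pred,Y,f)\le\ell_{1/4}(\pred,Y^\circ,\bar f)+8(Y-Y^\circ)^2 .
\]
Finally, $(Y-Y^\circ)^2\le(|Y|-1)_+^2+n^{-2}$. Take expectations and use \eqref{eq:clipped}.
\end{proof}

\begin{remark}\label{rem:sep}
Theorems~\ref{thm:main} and \ref{thm:dev} extend to any class whose members are pointwise limits of sequences from a countable subclass. This covers all our examples. Indeed, the suprema are unchanged by passing to that subclass, and both budgets are continuous in the vector $f$. For Corollary~\ref{cor:loo}, continuity follows by completing the square, which expresses the supremum through a squared distance to $\F$. In \eqref{eq:floor}, each summand is Lipschitz in $h_i$. So the rules built for the subclass satisfy the same inequalities for every comparator.
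\end{remark}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:mult}}]
Let $\X=\{0,1\}$, and let $f_1=(0,L)$ and $f_2=(1,0)$, listing the values at $0$ and $1$. Under $P_1$, let $\Prob(X=1)=L^{-4}$ and $Y=f_1(X)$. Every member of $\mathcal H$ is a multiple of $h=(1,-L)$. We have $h^2\ge1$ everywhere, $1\le\E h^2\le1+L^{-2}\le72/71$, and $\E h^4\le2$. This proves (i).

Under $P_2$, let $\Prob(X=1)=1/(2n)$ and $Y=0$. Then $R(f_2)<1\le R(f_1)$, so $f^*=f_2$, which proves (ii).

The sample consisting of $n$ copies of $(0,0)$ has positive probability under $P_1$. An estimator with zero excess loss there must therefore predict $L$ at $x=1$ on this sample. Under $P_2$ the same sample has probability at least $1/2$, and that prediction has risk at least $L^2/(2n)$. This proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:tail}}]
Let $X$ be uniform on $(0,1)$, and let $E_1,\dots,E_d$ be disjoint intervals. For $\sigma\in\{\pm1\}^d$, put $f_\sigma=q\sum_j\sigma_j\ind_{E_j}$, and let $\F$ consist of these functions. Under $P_\sigma$, let $Y=f_\sigma(X)$ on $\bigcup_jE_j$. Elsewhere let $Y$ be $q(X)$ times an independent random sign. Then $|Y|$ has the prescribed law, and the excess loss of $g$ is $\int(g-f_\sigma)^2$.

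For (i), take $E_j=((j-1)/n,j/n)$ and draw $\sigma$ uniformly. The sample misses $E_j$ with probability $(1-1/n)^n\ge1/4$. In that case $\sigma_j$ is still uniform given the data, so the conditional expected error on $E_j$ is at least $\int_{E_j}q^2$. Summing over $j$ proves the claim.

For (ii), take the single interval $E_1=(0,p)$. The sample misses it with probability $(1-p)^n\ge e^{-2np}=4\delta$, and on that event the data have the same law under both signs. The errors of any function under the two signs sum to at least $2\tau(p)$. Hence, for one of the signs, the error is at least $\tau(p)$ with probability at least $2\delta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACSZ} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023.
\bibitem{AB} C. Aliprantis and K. Border. \emph{Infinite Dimensional Analysis}, third edition. Springer, 2006.
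\bibitem{Aud} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.
\bibitem{BM} D. Bartl and S. Mendelson. Do we really need the Rademacher complexities? arXiv:2502.15118.
\bibitem{BBM} P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. \emph{Ann. Statist.} 33, 2005.
\bibitem{Bel} P. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{Ann. Statist.} 46, 2018.
\bibitem{FW} J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 2002.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
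\bibitem{HLW} D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.} 115, 1994.
\bibitem{HZC} D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. Preprint, 2023.
\bibitem{KRV} V. Kanade, P. Rebeschini and T. Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015. arXiv:1502.06134.
\bibitem{Mau} B. Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.} 1, 1991.
\bibitem{M15} S. Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.
\bibitem{M17} S. Mendelson. On aggregation for heavy-tailed classes. arXiv:1502.07097.
\bibitem{M19} S. Mendelson. An unrestricted learning procedure. \emph{J. ACM} 66, 2019.
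\bibitem{M20} S. Mendelson. Learning bounded subsets of $L_p$. arXiv:2002.01182.
\bibitem{M26} S. Mendelson. An (almost) optimal learning procedure in heavy-tailed problems. arXiv:2612.42400.
\bibitem{MVZ} J. Mourtada, T. Va\v{s}kevi\v{c}ius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919.
\bibitem{QRZ} J. Qian, A. Rakhlin and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. Preprint, 2024.
\bibitem{RS} A. Rakhlin and K. Sridharan. Online non-parametric regression. \emph{COLT}, 2014.
\bibitem{RVR} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{Vij} S. Vijaykumar. Localization, convexity, and star aggregation. arXiv:2105.08866.
\end{thebibliography}

\end{document}
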